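# Beyond Gaussian policies for diffusion samplers: Fisher information as temperature and a Vlasov equation for detailed balance

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the training objectives of a diffusion sampler obey the same central limit theorem as its trajectories. They do not. In the standard setting of the path integral sampler, replace the Gaussian noise of both policies by a law with the same mean and covariance and with Fisher information $TI_d$. We prove that, as the number of steps $N$ grows, the optimally trained sampler converges to the density proportional to $e^{-\mathcal E/T}$ instead of $e^{-\mathcal E}$, and that its ELBO gap is $\frac{d(T-1)}2\log N+O(1)$. With Laplace noise, it samples the square root of the target. For general state-dependent noise, we find the limits of the trajectory-level objectives. We also show that detailed balance becomes the stationary Vlasov equation, of which Nelson's identity is only the first moment. For symmetric noise, a random sign flip restores the continuous-time objectives.

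## 1 Introduction

Let $p_{\rm target}=e^{-\mathcal E}/Z$ be a density on $\mathbb R^d$ known only through its energy $\mathcal E$. A diffusion sampler is a Markov chain trained to be the time reversal of a noising chain started at $p_{\rm target}$. Berner et al. (2026) related the objectives used for this training to continuous-time objects. Trajectory-level losses converge to divergences between path measures, and detailed balance yields Nelson's identity and the Fokker–Planck equation.

Those results concern Gaussian policies with additive noise, while the discrete-time formulation accepts any policy with a tractable density. Berner et al. point out that non-Gaussian policies converge to the same SDE (their §2.3) and that the diffusion coefficient could depend on the state (their §2.2). This raises a question:

> *If two families of policies have the same continuous-time limit, does training them produce the same sampler?*

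The answer is no, and the difference can be computed exactly. Our contributions are the following.

1. We show that optimal samplers with non-Gaussian noise converge to the target **at a temperature equal to the Fisher information of the noise** (Theorem 3.4). The optimization is over all measurable drifts, and the target may be multimodal.
2. We find the limits of the global objectives for general state-dependent noise, on-policy and off-policy. The log-density ratio retains a Brownian motion independent of the limiting path (Proposition 3.1).
3. We show that the local objective approaches a Vlasov equation, and classify its solutions in three natural families of policies (Propositions 3.2 and 3.3).
4. We modify the forward policy so that the continuous-time objectives are recovered (Proposition 3.5).

The closest earlier results are an invariance principle for diffusion models with non-Gaussian increments (Li, 2024) and the non-vanishing entropy production of the Euler–Maruyama scheme with multiplicative noise (Katsoulakis et al., 2014). Neither identifies what a trained sampler samples. Appendix A discusses these and other sources.

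## 2 Dynamic measure transport with general noise

Regularity assumptions are collected in §B.1.

### 2.1 Discrete-time setting: Policies with a prescribed noise law

Fix $0=t_0<\dots<t_N=1$ and put $h_n=t_{n+1}-t_n$. A *noise law* is a positive density $\rho(x,t,\cdot)=e^{-U(x,t,\cdot)}$ with mean zero and covariance $\Sigma(x,t)$. We write $\langle\cdot\rangle$ for the average over $\xi\sim\rho(x,t,\cdot)$. The forward policy $\overrightarrow\pi$ and the reverse policy $\overleftarrow\pi$ are given by

$$
\begin{aligned}
\widehat X_{n+1}&=\widehat X_n+h_n\overrightarrow\mu(\widehat X_n,t_n)+\sqrt{h_n}\,\xi_n, &\xi_n&\sim\rho(\widehat X_n,t_n,\cdot),\\
\widehat X_{n}&=\widehat X_{n+1}-h_n\overleftarrow\mu(\widehat X_{n+1},t_{n+1})-\sqrt{h_n}\,\xi'_n, &\xi'_n&\sim\rho(\widehat X_{n+1},t_{n+1},\cdot).
\end{aligned}\tag{1}
$$

Started from $p_{\rm prior}$ and $p_{\rm target}$, they define trajectory distributions $\widehat{\mathbb P}$ and $\widehat{\mathbb Q}$. Both use the same noise law, since a mismatch would cost a constant amount of KL divergence at every step. The reference distribution $\widehat{\mathbb W}$ is the forward chain with a drift $w$ in place of $\overrightarrow\mu$.

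**Divergences.** Let $\widehat\ell=\log(\mathrm d\widehat{\mathbb P}/\mathrm d\widehat{\mathbb Q})$. The global objectives are:

- the KL divergence $\mathbb E_{\widehat{\mathbb P}}[\widehat\ell\,]$, which is the gap between $\log Z$ and the ELBO;
- trajectory balance (TB), $\mathbb E_{\widehat{\mathbb W}}[(\widehat\ell-c)^2]$;
- the log-variance divergence, $\mathrm{Var}_{\widehat{\mathbb W}}[\widehat\ell\,]$.

Given a density estimate $\widehat p$, the local objective is the mean square of the detailed balance (DB) discrepancy

$$
\Delta_{t\to t+h}(x,x')=\log\frac{\widehat p(x,t)\,\overrightarrow\pi(x'\mid x)}{\widehat p(x',t+h)\,\overleftarrow\pi(x\mid x')}.
$$

### 2.2 Continuous-time setting: SDEs see only the covariance

Let $\mathbb P,\mathbb Q,\mathbb W$ be the path measures of the corresponding SDEs with diffusion coefficient $\Sigma^{1/2}$, where $\mathbb Q$ runs in reverse time. Put $\ell=\log(\mathrm d\mathbb P/\mathrm d\mathbb Q)$ and $F=\overrightarrow\mu-\overleftarrow\mu$. Nelson's identity for a marginal density $p$ reads

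$$
pF=\nabla\cdot(p\Sigma).\tag{2}
$$

All of these objects depend on $\rho$ only through $\Sigma$.

## 3 Asymptotic convergence

The proofs are in §B.2.

### 3.1 Radon–Nikodym derivative and divergences

Define

$$
\mathcal D=\xi\cdot\nabla_x+F\cdot\nabla_\xi,\qquad R=\mathcal DU,\qquad \alpha=\Sigma^{-1}(F-\nabla\cdot\Sigma),\qquad R^\perp=R-\alpha\cdot\xi .
$$

By Lemma B.1, $R^\perp$ is the part of $R$ orthogonal in $L^2(\rho)$ to all affine functions of $\xi$. Set $\kappa=\langle(R^\perp)^2\rangle$ and $\beta=\langle\nabla_\xi R^\perp\rangle$. Along a path $X$, let

$$
\Gamma=\int_0^1\kappa(X_t,t)\,\mathrm dt,\qquad B=\int_0^1\big(\beta\cdot(w-\overrightarrow\mu)\big)(X_t,t)\,\mathrm dt .
$$

**Global objectives: The density ratio keeps noise that the path loses.**

**Proposition 3.1 (Limit of the log-density ratio).** *Under Assumption A, let $\widehat X\sim\widehat{\mathbb W}$ and $\max_nh_n\to0$. The interpolated trajectory and $\widehat\ell(\widehat X)$ converge jointly in law to $X\sim\mathbb W$ and*

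$$
\ell(X)+B+\tfrac12\Gamma+\sqrt\Gamma\,\zeta,
$$

*where $\zeta\sim\mathcal N(0,1)$ is independent of $X$. All moments of $\widehat\ell$ converge. In particular,*

$$
\begin{aligned}
D_{\rm KL}(\widehat{\mathbb P},\widehat{\mathbb Q})&\to D_{\rm KL}(\mathbb P,\mathbb Q)+\tfrac12\mathbb E_{\mathbb P}[\Gamma],\\
\mathbb E_{\widehat{\mathbb W}}[(\widehat\ell-c)^2]&\to\mathbb E_{\mathbb W}\big[(\ell+B+\tfrac12\Gamma-c)^2+\Gamma\big].
\end{aligned}
$$

The ELBO gap therefore tends to zero exactly when $\mathbb P=\mathbb Q$ and $\kappa\equiv0$. The second condition has no counterpart in continuous time.

**Local objectives: Detailed balance approaches the Vlasov equation.** For the next two results, we only assume that $\widehat p$ and $\rho$ are positive probability densities and that $\widehat p,\rho,\Sigma$ and the drifts are $C^1$.

**Proposition 3.2 (DB and the Vlasov equation).** *Let $f(x,t,\xi)=\widehat p(x,t)\rho(x,t,\xi)$. Then*

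$$
\lim_{h\to0}h^{-1/2}\Delta_{t\to t+h}\big(x,\,x+h\overrightarrow\mu(x,t)+\sqrt h\,\xi\big)=-\mathcal D\log f .
$$

*Thus DB holds to leading order at time $t$ if and only if*

$$
\xi\cdot\nabla_xf+F\cdot\nabla_\xi f=0\quad\text{on }\mathbb R^d\times\mathbb R^d.\tag{3}
$$

*Equation (3) implies Nelson's identity (2) for $\widehat p$. Under Assumption A, it is equivalent to (2) together with $\kappa(\cdot,t)\equiv0$.*

Equation (3) says that $f$ is a stationary phase-space density for Newton's equation $\ddot x=F(x)$, with the noise as the velocity. Nelson's identity is its first moment in $\xi$, known in stellar dynamics as the Jeans equation.

**Proposition 3.3 (Consistent noise laws).** *Fix $t$ and suppose that $\widehat p$ satisfies (2).*

*(a) If $\rho$ does not depend on $x$, then (3) holds if and only if $\rho$ is Gaussian.*

*(b) If $\rho$ is Gaussian with precision matrix $M(x)$, then (3) holds if and only if $M$ is a Killing tensor, that is, $\partial_iM_{jk}+\partial_jM_{ki}+\partial_kM_{ij}=0$.*

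*(c) Suppose $\rho$ is the law of $\sigma(x)z$, where $\sigma>0$ is scalar and $z$ has a fixed rotation-invariant law with identity covariance. Then (3) holds if and only if either $z$ is Gaussian and $\sigma$ is constant, or $z$ is Student with $\nu>2$ degrees of freedom and $\sigma\propto\widehat p^{\,-1/\nu}$.*

### 3.2 Minimizers: Fisher information is the temperature

We now optimize the drift. We use the setting of Zhang & Chen (2022) and of the experiments of Berner et al., which has a Dirac prior and Brownian bridge noising. Only the noise is changed, to i.i.d. draws from a fixed density $\rho=e^{-U}$ with mean zero and identity covariance:

$$
\begin{aligned}
\widehat{\mathbb P}:&\quad\widehat X_0=0, &\widehat X_{n+1}&=\widehat X_n+h_n\mu_n(\widehat X_n)+\sqrt{h_n}\,\xi_n,\\
\widehat{\mathbb Q}:&\quad\widehat X_N\sim p_{\rm target}, &\widehat X_n&=\frac{t_n}{t_{n+1}}\widehat X_{n+1}-\sqrt{\frac{h_nt_n}{t_{n+1}}}\,\xi_n'.
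\end{aligned}\tag{4}
$$

Other constant diffusion rates reduce to this one by rescaling $x$. We assume that the Fisher information is scalar:

$$
\langle\nabla U\,\nabla U^\top\rangle=TI_d.
$$

This is automatic for noise with i.i.d. coordinates and for rotation-invariant noise. Since $\langle|\nabla U-\xi|^2\rangle=d(T-1)$, we have $T\ge1$, with equality only for the Gaussian.

**Theorem 3.4 (Tempering by the noise law).** *Under Assumption B, as $N\to\infty$,*

$$
\inf_{\mu_0,\dots,\mu_{N-1}}D_{\rm KL}(\widehat{\mathbb P},\widehat{\mathbb Q})=\frac{d(T-1)}2\log N+O(1),
$$

*where the infimum is over all Borel drifts. For every sequence of policies within $o(1)$ of the infimum, the law of $\widehat X_N$ under $\widehat{\mathbb P}$ converges weakly to*

$$
p_T\propto\exp(-\mathcal E/T).
$$

The mechanism is that a small shift $\theta$ of the noise costs $\frac T2|\theta|^2$ nats, while it moves the limiting SDE exactly as in the Gaussian case. The control cost is multiplied by $T$, and the energy is not.

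The theorem does not follow from Proposition 3.1. The drifts are arbitrary and depend on $N$, and the minimum diverges. Large shifts can also be much cheaper than the quadratic approximation suggests.

### 3.3 Restoring the equivalence

By Theorem 3.4, training on the energy $T\mathcal E$ gives asymptotically correct samples, although the KL divergence still grows. In the setting of Proposition 3.1, the objectives themselves can be repaired.

**Proposition 3.5 (Sign-flip correction).** *Suppose that Assumption A holds and $\rho$ is even in $\xi$. In the forward policy, replace each draw $\xi$ by $-\xi$ with probability $\frac12\big(1+\tanh(\sqrt h\,R^\perp(x,t,\xi))\big)$. The resulting noise has density $\rho\cdot(1-\tanh(\sqrt h\,R^\perp))$, and the corrected chain still converges to $\mathbb P$. Its log-density ratio to $\widehat{\mathbb Q}$ converges to $\ell(X)$ in law and in all moments, both on-policy and under $\widehat{\mathbb W}$.*

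## 4 Examples

**Temperatures.** For i.i.d. coordinates of unit variance, Theorem 3.4 gives:

| Noise | Gaussian | Logistic | Hyperbolic secant | Laplace |
|---|---|---|---|---|
| $T$ | $1$ | $\pi^2/9$ | $\pi^2/8$ | $2$ |

With Laplace noise, the target $\mathcal N(0,I_d)$ is sampled in the limit as $\mathcal N(0,2I_d)$. Two well-separated modes of equal shape with weights $9:1$ receive weights close to $3:1$. On the 32-dimensional Manywell target, the optimal ELBO gap is $16\log N+O(1)$.

**Additive noise.** In the setting of Proposition 3.1, a fixed noise law with $\Sigma=I_d$ and Fisher information $TI_d$ has

$$
R^\perp=F\cdot(\nabla U-\xi),\qquad\kappa=(T-1)|F|^2,\qquad\beta=(T-1)F .
$$

**Multiplicative Gaussian noise.** For $\xi=\sigma(x,t)z$ with $z\sim\mathcal N(0,I_d)$ and scalar $\sigma$,

$$
R^\perp=-(z\cdot\nabla\sigma)(|z|^2-d-2),\qquad\kappa=2(d+2)|\nabla\sigma|^2,\qquad\beta=0 .
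$$

Even when the two SDEs are exact time reversals, the ELBO gap tends to $(d+2)\,\mathbb E\int_0^1|\nabla\sigma(X_t,t)|^2\,\mathrm dt$.

## 5 Conclusion

The limiting SDE of a family of policies determines neither the limit of its objectives nor the distribution it learns to sample. The equivalences of Berner et al. hold because, for additive Gaussian noise, the Vlasov equation reduces to its first moment. Non-Gaussian additive noise instead raises the temperature to its Fisher information.

Our results concern prescribed noise laws and exact population objectives. We have not characterized the minimizers of off-policy losses, or the minimizers when the Fisher information is anisotropic or the noise depends on the state.

## A Additional related work

**General policies.** Li (2024) proves convergence of non-Gaussian random walks to SDEs and derives losses for training from data. Gritsaev et al. (2025) learn state-dependent variances in samplers with few steps and suggest non-Gaussian kernels as an extension. To our knowledge, the tempering in Theorem 3.4 has not been observed before.

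**Entropy production.** Katsoulakis et al. (2014) show that the Euler–Maruyama scheme for a reversible diffusion with one-dimensional or diagonal multiplicative noise produces entropy at a rate of order one. This is the stationary Gaussian counterpart of the term $\frac12\mathbb E[\Gamma]$. A related dependence on evaluation points appears in Spinney & Ford (2012). Proposition 3.1 gives the full limit law, for general noise and without stationarity.

**Borrowed ideas.** The quadratic cost of a small shift is the classical local expansion of the KL divergence. Distinct Brownian limits for innovations and scores appear in unit-root statistics (Jeganathan, 1995). The logarithmic transform, and the reading of a control weight as a temperature, come from path integral control (Kappen, 2005). The sign flip is the device behind the Barker proposal (Livingstone & Zanella, 2022; Vogrinc et al., 2023), applied here to $R^\perp$.

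**Kinetic theory.** The solutions in Proposition 3.3 are versions of the isothermal, ellipsoidal and polytropic models of stellar dynamics (Chandrasekhar, 1942; Binney & Tremaine, 2008, Ch. 4). What is new is their role in detailed balance.

## B Theory details

### B.1 Assumptions

Constants $c,C>0$ may change from line to line and never depend on $N$.

**Assumption A.**

- $U$ is smooth, $U\ge c|\xi|-C$, and $\Sigma\succeq cI_d$. Each partial derivative of $U$ is bounded by a polynomial in $|\xi|$, uniformly in $(x,t)$.
- The drifts are smooth and uniformly Lipschitz in $x$, with polynomially bounded derivatives.
- $\log p_{\rm prior}$ and $\log p_{\rm target}$ are smooth and polynomially bounded, and $p_{\rm prior}$ has all moments.
- The marginal density $q(x,t)$ of $\mathbb Q$ is positive and smooth.

**Assumption B.**

- $\mathcal E\in C^4$, $\mathcal E\ge c|x|-C$, and the derivatives of $\mathcal E$ up to order four are polynomially bounded.
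- $\rho$ has all moments. Either it is the product Laplace density, or $U\in C^3$ with polynomially bounded derivatives up to order three.
- The ratio $\max_nh_n/\min_nh_n$ is bounded uniformly in $N$.

Assumption B covers Gaussian mixture, Manywell and Gaussian-prior logistic regression targets. It also covers the Uniform grids of Berner et al. and every realization of their Random grids.

### B.2 Proofs of results from the main text

**Proof of Proposition 3.1.** Let $L_n$ be the sum of the first $n$ log-ratios $\log(\overrightarrow\pi/\overleftarrow\pi)$. Then

$$
\widehat\ell=\log p_{\rm prior}(\widehat X_0)-\log p_{\rm target}(\widehat X_N)+L_N.
$$

A step of $\widehat{\mathbb W}$ with noise $\xi$ is a step of $\widehat{\mathbb P}$ with noise $\xi+\sqrt h(w-\overrightarrow\mu)$. By Lemma B.1, the increment of $L$ is therefore

$$
\sqrt h\,R+h\big(S+(w-\overrightarrow\mu)\cdot\nabla_\xi R\big)+O(h^{3/2}),
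$$

with a remainder that is polynomially bounded in $(x,\xi)$.

By the moment identities of that lemma, the increments of $(\widehat X,L)$ have, up to $o(h)$, the conditional mean and covariance prescribed by

$$
\begin{aligned}
\mathrm dX&=w\,\mathrm dt+\Sigma^{1/2}\mathrm dW,\\
\mathrm dL&=\alpha\cdot(\mathrm dX-\overrightarrow\mu\,\mathrm dt)+\big(\tfrac12\alpha^\top\Sigma\alpha-\nabla\cdot\overleftarrow\mu-\tfrac12\nabla^2\!:\!\Sigma\big)\mathrm dt\\
&\quad+\big(\tfrac12\kappa+\beta\cdot(w-\overrightarrow\mu)\big)\mathrm dt+\sqrt\kappa\,\mathrm dW'.
\end{aligned}\tag{5}
$$

Here $W,W'$ are independent Brownian motions and $\nabla^2\!:\!\Sigma=\sum_{ij}\partial_i\partial_j\Sigma_{ij}$. The fourth moments of the increments are $O(h^2)$, and all these estimates are locally uniform.

Chains with these properties converge in law whenever the limiting martingale problem has continuous coefficients and is well posed (Ethier & Kurtz, 1986, Theorem 7.4.1, with time as an additional coordinate). It is well posed here because the equation for $X$ is Lipschitz and $L$ does not enter the coefficients. The Burkholder and Gronwall inequalities bound all moments of $\widehat X_n$, and then of $L_N$, uniformly over grids. Hence moments converge too.

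Given $X$, the last line of (5) integrates to a Gaussian with mean $B+\Gamma/2$ and variance $\Gamma$. It remains to identify the other terms with $\ell$.

A diffusion with Lipschitz coefficients and smooth positive marginals can be reversed in time (Haussmann & Pardoux, 1986). Thus $\mathbb Q$ has forward drift $\overleftarrow\mu+\nabla\cdot(q\Sigma)/q=\overrightarrow\mu-\Sigma\widetilde\alpha$, where $\widetilde\alpha=\alpha-\nabla\log q$. Neither diffusion explodes, so Girsanov's theorem gives

$$
\ell=\log\frac{p_{\rm prior}(X_0)}{q(X_0,0)}+\int_0^1\widetilde\alpha\cdot(\mathrm dX-\overrightarrow\mu\,\mathrm dt)+\frac12\int_0^1\widetilde\alpha^\top\Sigma\widetilde\alpha\,\mathrm dt .
$$

Eliminate $\int\nabla\log q\cdot\mathrm dX$ by Itô's formula. This replaces $q(X_0,0)$ by $p_{\rm target}(X_1)$. The remaining integrands that involve $q$ sum to

$$
q^{-1}\Big(\partial_tq+(\overleftarrow\mu+\nabla\cdot\Sigma)\cdot\nabla q+\tfrac12\Sigma\!:\!\nabla^2q\Big)=-\nabla\cdot\overleftarrow\mu-\tfrac12\nabla^2\!:\!\Sigma,
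$$

by the Fokker–Planck equation $\partial_tq+\nabla\cdot(q\overleftarrow\mu)+\frac12\nabla^2\!:\!(q\Sigma)=0$. This matches (5). ∎

**Proof of Proposition 3.2.** Let $x'=x+h\overrightarrow\mu(x,t)+\sqrt h\,\xi$. The reverse step from $x'$ to $x$ uses the noise

$$
\xi'=\xi+\sqrt h\,\big(\overrightarrow\mu(x,t)-\overleftarrow\mu(x',t+h)\big).\tag{6}
$$

Hence $\Delta_{t\to t+h}(x,x')=\log f(x,t,\xi)-\log f(x',t+h,\xi')$. Differentiating in $\sqrt h$ at zero gives the limit.

Next, test (3) against $\varphi(x)\,\xi\,\chi(\xi/k)$, where $\varphi,\chi\in C_c^\infty$ and $\chi=1$ near zero. Integrating by parts and letting $k\to\infty$ gives $\int\widehat p\,(\Sigma\nabla\varphi+\varphi F)\,\mathrm dx=0$, which is (2).

Finally, $-\mathcal D\log f=(\alpha-\nabla\log\widehat p)\cdot\xi+R^\perp$. Under Assumption A the two terms are orthogonal in $L^2(\rho)$. The first vanishes exactly when (2) holds, and the second exactly when $\kappa=0$. ∎

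**Proof of Proposition 3.3.** (a) Here $F=\Sigma\nabla\log\widehat p$, so (3) reads

$$
\nabla\log\widehat p(x)\cdot(\xi-\Sigma\nabla U(\xi))=0.
$$

The vectors $\nabla\log\widehat p(x)$ span $\mathbb R^d$, since otherwise $\widehat p$ would be constant in some direction and not integrable. Thus (3) is equivalent to $\nabla U=\Sigma^{-1}\xi$.

(b) The function $-\mathcal D\log f$ is $\frac12\sum\partial_kM_{ij}\xi_i\xi_j\xi_k$ plus a linear function of $\xi$. The cubic term vanishes exactly when $M$ is a Killing tensor. The linear term then vanishes too, because $\langle-\xi\,\mathcal D\log f\rangle=F-\nabla\cdot(\widehat p\Sigma)/\widehat p=0$.

(c) Write the density of $z$ as $e^{-u(|z|^2/2)}$. Put $a=\nabla\log(\widehat p\sigma^{-d})$ and $b=\nabla\log\sigma$. By (2), $F=\sigma^2(a+(d+2)b)$. Since the direction of $z$ is arbitrary, (3) is equivalent to

$$
(1-u')\,a=u'\,(d+2-|z|^2)\,b\qquad\text{for all }x\text{ and }z\ne0.\tag{7}
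$$

If $b\equiv0$, apply (a). Otherwise, fix $x$ with $b\neq0$. Evaluating (7) at a $z$ where its right side is nonzero gives $a=-(\nu+d)b$ for some $\nu\ne-d$. Then (7) becomes

$$
(\nu-2+|z|^2)\,u'=\nu+d\qquad\text{for all }z\ne0.
$$

This forces $\nu\ge2$, and continuity of the density at zero excludes $\nu=2$. The density is therefore proportional to $(\nu-2+|z|^2)^{-(\nu+d)/2}$. For this density, (7) is equivalent to $a=-(\nu+d)b$ at every $x$, that is, to $\nabla\log\widehat p=-\nu\nabla\log\sigma$. ∎

**Proof of Theorem 3.4.**

*Step 0: Reduction to a control problem.* For $n\geq1$, put

$$
Y_n=\frac{\widehat X_n}{t_n},\qquad\tau_n=\frac1{t_n}-1,\qquad s_n^2=\tau_n-\tau_{n+1},\qquad r_n^2=\frac{t_n}{t_{n+1}} .
$$

The assumption on the grids gives

$$
1+\tau_n\asymp N/n,\qquad s_n^2\asymp N/n^2,\qquad 1-r_n^2\le C/n,\qquad r_n\ge c.\tag{8}
$$

Under $\widehat{\mathbb Q}$ we have $Y_n=Y_{n+1}-s_n\xi_n'$. Under $\widehat{\mathbb P}$ we have $Y_1=\mu_0(0)+\xi_0/\sqrt{t_1}$ and

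$$
Y_{n+1}=Y_n+s_n(\theta_n+r_n\xi_n).
$$

Choosing $\mu_n$ is equivalent to choosing $\theta_n$ as a Borel function of $Y_n$.

Let $K(\theta,r)=D_{\rm KL}(\mathrm{Law}(\theta+r\xi),\rho)$, $k_n=K(\cdot,r_n)/T$ and $g=-\log p_T$. Since $-\log p_{\rm target}=Tg+\text{const}$, the chain rule gives

$$
D_{\rm KL}(\widehat{\mathbb P},\widehat{\mathbb Q})=T\,\mathcal C+\frac d2\log t_1+\text{const},\qquad\mathcal C=\mathbb E\Big[\sum_{n=1}^{N-1}k_n(\theta_n)+g(Y_N)\Big].\tag{9}
$$

The constant depends on neither the policy nor $N$.

Let $m=\lceil\sqrt N\rceil$. Write $J(y)$ for a policy's expected remaining cost from $Y_m=y$, and $J^*(y)$ for its infimum over policies. The costs are continuous and bounded below, and $k_n$ is coercive by Lemma B.2. Backward induction and measurable selection therefore give one Borel policy that attains $J^*$ at every $y$ (Bertsekas & Shreve, 1978, Chs. 7–8).

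We compare $J$ with the bounded functions

$$
V_n^\eta=-\log(\psi_{\tau_n}+\eta),\qquad\psi_\tau=e^{-g}*\mathcal N(0,\tau I_d),\qquad\eta>0.
$$

By Lemma B.4, they solve the Bellman equation up to errors $Cn^{-6/5}$. The lemma applies to all $n\ge1$ when $\eta=\eta_0:=N^{-d/2}$. It applies to all $n\ge m$ when $\eta$ is any fixed negative power of $N$.

*Step 1: Lower bounds.* Put $\eta_1=N^{-d/2-2}$. Sum Lemma B.4(a) over $n\ge m$ and use $g\ge V_N^{\eta_1}$. Uniformly over policies and $y$, this gives

$$
J(y)\ge V_m^{\eta_1}(y)-o(1).\tag{10}
$$

Summing over $n<m$ and using $\psi_{\tau_1}\le CN^{-d/2}$ gives

$$
\mathbb E\Big[\sum_{n<m}k_n(\theta_n)+V_m^{\eta_0}(Y_m)\Big]\ge\frac d2\log N-C.
$$

Hence every policy satisfies

$$
\mathcal C\ge\frac d2\log N-C+\mathbb E\log\frac{\psi_{\tau_m}(Y_m)+\eta_0}{\psi_{\tau_m}(Y_m)+\eta_1}.\tag{11}
$$

The last logarithm is nonnegative.

*Step 2: The minimum.* The drift $\mu\equiv0$ corresponds to $\theta_n=-s_n\widehat X_n$. Then $\mathbb E|\theta_n|^2=d\,h_n/t_{n+1}$, and Burkholder's inequality gives $\mathbb E|\theta_n|^j\le C_jn^{-j/2}$ for $j\geq2$. Also $\mathbb E\,g(Y_N)\le C$ and $\sum_{n\ge1}h_n/t_{n+1}\le\log(1/t_1)$. By Lemma B.2(a),

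$$
\inf\mathcal C\le\frac d2\log N+C.
$$

Together with (9) and (11), this proves the first claim.

From now on, fix policies within $o(1)$ of the infimum, and define

$$
\mathcal G=\{y:\psi_{\tau_m}(y)\ge N^{-d/2-1}\}.
$$

Outside $\mathcal G$, the ratio in (11) is at least $N/2$. Moreover, switching to the optimal policy at step $m$ can gain only $o(1)$. These two facts give

$$
\Pr(Y_m\notin\mathcal G)=O(1/\log N),\qquad 0\le\mathbb E[(J-J^*)(Y_m)]=o(1).\tag{12}
$$

Since $p_T$ has exponential tails, $\psi_{\tau_m}(y)\le e^{-|y|^2/(8\tau_m)}+Ce^{-c|y|}$ for large $N$. As $\tau_m\asymp\sqrt N$, it follows that

$$
\sup_{y\in\mathcal G}|y|=O(N^{1/4}\sqrt{\log N})=o(\tau_m).\tag{13}
$$

*Step 3: An upper bound on $\mathcal G$.* We claim that

$$
J^*(y)\le-\log\psi_{\tau_m}(y)+o(1)\quad\text{uniformly in }y\in\mathcal G.\tag{14}
$$

Let $D$ be a constant to be chosen. Put $\eta=N^{-D-d/2-2}$ and $V_n=V_n^\eta$. Let $\widetilde Y$ start at $\widetilde Y_m=y$ and use the controls $\widetilde\theta_n=-s_n\nabla V_{n+1}(\widetilde Y_n)$. By Lemma B.4(b),

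$$
\mathbb E\Big[\sum_{n=m}^{N-1}k_n(\widetilde\theta_n)+V_N(\widetilde Y_N)\Big]\le V_m(y)+o(1)\le-\log\psi_{\tau_m}(y)+o(1).\tag{15}
$$

To replace $V_N$ by $g$, we modify the last step. If $V_{N-1}(\widetilde Y_{N-1})>V_m(y)+D\log N$, use $\theta_{N-1}=-\widetilde Y_{N-1}/s_{N-1}$ instead. Call this event a *reset*, and write $Y_N$ for the endpoint of the modified chain.

Let $\Omega_0$ be the event that $|\xi_n|\le N^{1/10}$ for all $n\geq m$. The probability of its complement decays faster than any power of $N$.

Let $\delta_n=V_{n+1}(\widetilde Y_{n+1})-V_n(\widetilde Y_n)$. For large $N$, Lemma B.4(b) gives $|\delta_n|\le1$ whenever $|\xi_n|\le N^{1/10}$. The function $1+\delta+\delta^2/2+|\delta|^3$ is positive everywhere and dominates $e^\delta$ on $[-1,1]$. The same lemma therefore gives

$$
\mathbb E\big[e^{\delta_n}\mathbf 1\{|\xi_n|\le N^{1/10}\}\,\big|\,\widetilde Y_n\big]\le1+Cn^{-6/5}.
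$$

Iterating, $\mathbb E[e^{V_{N-1}(\widetilde Y_{N-1})-V_m(y)}\mathbf 1_{\Omega_0}]\le2$ for large $N$. Let $\Omega_1$ be the event that $\Omega_0$ holds and no reset occurs. By Markov's inequality, $\Pr(\Omega_1^c)\le3N^{-D}$.

On $\Omega_1$ we have $V_N(Y_N)\le(D+d/2+1)\log N+1$, so $p_T(Y_N)+\eta\ge N\eta/e$. Consequently,

$$
g(Y_N)-V_N(Y_N)=\log\big(1+\eta/p_T(Y_N)\big)=O(1/N).
$$

On $\Omega_1^c$, the true cost exceeds the integrand in (15) by at most $k_{N-1}(\theta_{N-1})+|g(Y_N)|+C$. For large $N$ we have $|y|\le N$, $|\widetilde\theta_n|\le1$ and $cN^{-1/2}\le s_n\le C$ for $n\geq m$. Since $K$ and $g$ grow polynomially, this excess has $L^2$ norm at most $CN^{b}$, with $b$ independent of $D$. Choose $D>2b$. By Cauchy–Schwarz, $\Omega_1^c$ contributes $o(1)$, which proves (14).

*Step 4: The terminal law.* Fix $\varphi\in C_c^\infty$ and $\lambda\in\mathbb R$. Let $\psi^\lambda$ be the heat flow of $e^{-g-\lambda\varphi}$. By (13) and dominated convergence, uniformly in $y\in\mathcal G$,

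$$
\frac{\psi^\lambda_{\tau_m}(y)}{\psi_{\tau_m}(y)}=\frac{\int e^{-\lambda\varphi(x)}e^{(x\cdot y-|x|^2/2)/\tau_m}p_T(x)\,\mathrm dx}{\int e^{(x\cdot y-|x|^2/2)/\tau_m}p_T(x)\,\mathrm dx}\longrightarrow\mathbb E_{p_T}[e^{-\lambda\varphi}].
$$

The bound (10) also holds for the terminal cost $g+\lambda\varphi$, and $\eta_1/\psi_{\tau_m}\le1/N$ on $\mathcal G$. Combining these facts with (14), we get, uniformly on $\mathcal G$,

$$
J(y)+\lambda\,\mathbb E[\varphi(Y_N)\mid Y_m=y]\ge J^*(y)-\log\mathbb E_{p_T}[e^{-\lambda\varphi}]-o(1).
$$

Integrating over $\{Y_m\in\mathcal G\}$ and using (12),

$$
\liminf_{N\to\infty}\lambda\,\mathbb E[\varphi(Y_N)]\ge-\log\mathbb E_{p_T}[e^{-\lambda\varphi}].
$$

Divide by $\lambda$ and let $\lambda\to0$ from each side. This gives $\mathbb E[\varphi(Y_N)]\to\mathbb E_{p_T}[\varphi]$. Since $Y_N=\widehat X_N$ and $p_T$ is a probability density, weak convergence follows. ∎

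**Proof of Proposition 3.5.** As $\rho$ is even, $R^\perp$ is odd, which gives the stated density. We have $\log(1-\tanh u)=-u-u^2/2+O(u^4)$. By Lemma B.1, the corrected one-step log-ratio is therefore

$$
\sqrt h\,\alpha\cdot\xi+h\big(S-\tfrac12(R^\perp)^2\big)+O(h^{3/2}).
$$

Under $\widehat{\mathbb W}$, the proof of Proposition 3.1 now yields (5) without its last line.

Under the corrected policy, the mean of $\xi$ is $O(h^{3/2})$, because $\langle\xi R^\perp\rangle=0$. Averages of other polynomially bounded functions change by $O(\sqrt h)$. The same proof thus applies with $w=\overrightarrow\mu$. ∎

### B.3 Technical lemmas

**Lemma B.1 (One-step expansion).** *Under Assumption A, let $x'=x+h\overrightarrow\mu+\sqrt h\,\xi$. Then*

$$
\log\frac{\overrightarrow\pi(x'\mid x)}{\overleftarrow\pi(x\mid x')}=\sqrt h\,R+hS+O(h^{3/2}),
$$

*where $S$, its derivatives and the constant in the remainder are polynomially bounded in $(x,\xi)$. Moreover,*

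$$
\langle R\rangle=0,\quad\langle\xi R\rangle=\Sigma\alpha,\quad\langle R^2\rangle=\alpha^\top\Sigma\alpha+\kappa,\quad\langle S\rangle=\tfrac12\langle R^2\rangle-\nabla\cdot\overleftarrow\mu-\tfrac12\nabla^2\!:\!\Sigma .
$$

*Proof.* The log-ratio is $U(x',t+h,\xi')-U(x,t,\xi)$, with $\xi'$ as in (6). Put $v=(\overrightarrow\mu+\overleftarrow\mu)/2$. Taylor expansion in $\sqrt h$ gives the first claim with

$$
S=\tfrac12\mathcal DR+\partial_tU+v\cdot\nabla_xU-\big((\xi\cdot\nabla)v\big)\cdot\nabla_\xi U .
$$

We have $\rho R=-\mathcal D\rho$. Integrating this against $1$ and $\xi$ gives the first two identities, and the third follows by orthogonality.

Next, $\rho\,\mathcal DR=\mathcal D(\rho R)+\rho R^2$, so $\langle\mathcal DR\rangle=\nabla\cdot(\Sigma\alpha)+\langle R^2\rangle$. Also $\langle\partial_tU\rangle=0$, $\langle\nabla_xU\rangle=0$ and $\langle\xi\,\nabla_\xi U^\top\rangle=I_d$. Hence

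$$
\langle S\rangle=\tfrac12\langle R^2\rangle+\tfrac12\nabla\cdot(F-\nabla\cdot\Sigma)-\nabla\cdot v,
$$

which is the last identity. ∎

The remaining lemmas use Assumption B and the notation of Step 0. In them, $g$ may be any function satisfying the conditions imposed on $\mathcal E$.

**Lemma B.2 (Cost of a shift).** *There is $b\geq3$ such that, for all $\theta$ and all $r\in[c,1]$:*

*(a) $\big|K(\theta,r)-\frac T2|\theta|^2\big|\le C\big(|\theta|^3+|\theta|^b+(1-r)^{3/2}\big)$;*

*(b) $K(\theta,r)\ge\frac16\min(|\theta|^2,1)$;*

*(c) $K(\theta,r)\ge j\log(1+|\theta|)-C_j$ for every $j\geq1$.*

*Proof.* (a) The function $K(\theta,r)=\langle U(\theta+r\xi)-U(\xi)\rangle-d\log r$ is continuous and polynomially bounded. It therefore suffices to work near $(0,1)$.

In the smooth case, $K$ is $C^3$ and attains its minimum $0$ at $(0,1)$, where $\nabla_\theta^2K=\langle\nabla^2U\rangle=TI_d$. Now use Taylor's formula and $|\theta|(1-r)\le|\theta|^3+(1-r)^{3/2}$.

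In the Laplace case, coordinate $i$ contributes

$$
\sqrt2|\theta_i|+re^{-\sqrt2|\theta_i|/r}-1-\log r=(r-1-\log r)+\theta_i^2/r+O(|\theta_i|^3),
$$

which gives the claim with $T=2$.

(b) Let $\rho_1$ be the density of $\theta+r\xi$ and let $u=\theta/|\theta|$. By Cauchy–Schwarz and $\|\sqrt{\rho_1}-\sqrt\rho\|_2^2\le K$,

$$
|\theta|^2=\Big(\int(u\cdot z)(\rho_1-\rho)\,\mathrm dz\Big)^2\le2K\int(u\cdot z)^2(\rho_1+\rho)\,\mathrm dz\le K(4+2|\theta|^2).
$$

(c) The Gibbs variational inequality gives

$$
K\ge j\langle\log(1+|\theta+r\xi|)\rangle-\log\langle(1+|\xi|)^j\rangle.
$$

Now use $1+|\theta|\le(1+|\theta+r\xi|)(1+|\xi|)$. ∎

**Lemma B.3 (Truncated heat flow).** *Let $V=-\log(\psi_\tau+\eta)$ and $\Lambda=\log\big(e+(1+\tau)^{-d/2}/\eta\big)$. Then $\partial_\tau V=\frac12\Delta V-\frac12|\nabla V|^2$. With constants $C,b$ depending only on $g$,*

$$
\sup_yV-\inf_yV\le C\Lambda,\qquad|\nabla^kV|\le C\Lambda^b(1+\tau)^{-k/2}\quad(1\le k\le4).
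$$

*Proof.* The equation holds because $\psi_\tau+\eta$ solves the heat equation. The oscillation bound follows from $\psi_\tau\le C(1+\tau)^{-d/2}$.

Treating $u\le2\Lambda$ and $u>2\Lambda$ separately shows that

$$
(1+u)^je^{-u}\le C_j\Lambda^j(e^{-u}+e^{-\Lambda})\qquad\text{for }u\ge0.
$$

Also $e^{-\Lambda}\le\eta(1+\tau)^{d/2}$.

For $\tau\ge1$, put the derivatives on the Gaussian kernel and apply the inequality with $u=|x|^2/(2\tau)$. For $\tau\le1$, put them on $e^{-g}$ and apply it with $u=g-\min g$. The latter is possible because our assumptions give $|\nabla^ke^{-g}|\le C(1+u)^je^{-u}$ for some $j$. In both cases,

$$
|\nabla^k\psi_\tau|\le C\Lambda^j(1+\tau)^{-k/2}(\psi_\tau+\eta).
$$

The chain rule finishes the proof. ∎

**Lemma B.4 (Approximate Bellman equation).** *Fix $A\ge0$. Let $1\le n<N$, $\eta\ge N^{-d/2}n^{-A}$ and $\epsilon=n^{-2/5}$. For $y\in\mathbb R^d$, put*

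$$
a=s_n\nabla V^\eta_{n+1}(y),\qquad\delta(\theta)=V^\eta_{n+1}\big(y+s_n(\theta+r_n\xi)\big)-V^\eta_n(y).
$$

*With $C$ independent of $n,N,\eta,y$:*

*(a) $k_n(\theta)+\langle\delta(\theta)\rangle\ge-C\epsilon^3$ for every $\theta\in\mathbb R^d$.*

*(b) $|a|\le C\epsilon$, and at $\theta=-a$,*

$$
k_n(\theta)+\langle\delta\rangle\le C\epsilon^3,\qquad|\delta|\le C\epsilon(1+|\xi|),\qquad\langle\delta+\delta^2/2\rangle\le C\epsilon^3 .
$$

*Proof.* Let $H(u,z)=V(\tau_{n+1}+us_n^2,\,y+s_nz)$ for $u\in[0,1]$. On this time interval, (8) gives $\Lambda\le C\log(n+1)$ and $s_n^2/(1+\tau)\le C/n$. By Lemma B.3,

$$
|\nabla_z^kH|\le C\log^b(n+1)\,n^{-k/2}\le C\epsilon^k\qquad(1\le k\le4).
$$

Since $\partial_uH=\frac12\Delta H-\frac12|\nabla H|^2$, we also have $|\partial_uH|\le C\epsilon^2$ and $|\partial_u^2H|\le C\epsilon^4$. With $Q=\nabla^2H(0,0)$, Taylor's formula gives

$$
H(0,z)-H(1,0)=a\cdot z+\tfrac12z^\top Qz-\tfrac12\operatorname{tr}Q+\tfrac12|a|^2+O\big(\epsilon^3(1+|z|^3)\big).
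$$

Substitute $z=\theta+r_n\xi$, and use $1-r_n^2\le C\epsilon^2$ and Lemma B.2(a). For any fixed $C_1$ and all $|\theta|\le C_1\epsilon$, we obtain

$$
\langle\delta\rangle=a\cdot\theta+\tfrac12|a|^2+O(\epsilon^3),\qquad k_n(\theta)+\langle\delta\rangle=\tfrac12|\theta+a|^2+O(\epsilon^3).\tag{16}
$$

At $\theta=-a$ we also have $\delta=r_na\cdot\xi+O(\epsilon^2(1+|\xi|^2))$, so $\langle\delta^2\rangle=|a|^2+O(\epsilon^3)$. Together with (16) and the bounds on $\nabla H$ and $\partial_uH$, this proves (b).

For (a), it remains to treat $|\theta|>C_1\epsilon$. Compare with $\theta=0$, using the gradient and oscillation bounds. This gives a constant $C_2$, independent of $C_1$, such that

$$
\langle\delta(\theta)\rangle\ge-C_2\epsilon^2-C_2\min\big(\epsilon|\theta|,\log(n+1)\big).\tag{17}
$$

We check that $k_n(\theta)+\langle\delta(\theta)\rangle\ge0$ in each of three ranges.

- If $C_1\epsilon<|\theta|\le1$, use $k_n\ge|\theta|^2/(6T)$ and take $C_1\ge\max(1,12TC_2)$.
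- If $1<|\theta|\le\epsilon^{-1/2}$, then $k_n\ge1/(6T)\ge C_2(\epsilon^2+\epsilon^{1/2})$ for large $n$.
- If $|\theta|>\epsilon^{-1/2}=n^{1/5}$, then Lemma B.2(c) with $j>5TC_2$ suffices for large $n$.

For the finitely many remaining values of $n$, (a) follows from (17) and $k_n\ge0$ after enlarging $C$. ∎
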